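\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Influential Nodes among Forward-Looking Players: Submodularity under Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coordination game on a social network can have many equilibria. The known guarantees for influence maximization with random thresholds concern the smallest one, which a myopic cascade reaches. We extend them to players who anticipate one another. We introduce a family of selection rules that contains the myopic cascade, the largest equilibrium, the vanishing-noise limit of a global game with a flat prior and, on undirected networks, the potential maximizer. If the thresholds are independent and their distribution functions are continuous and concave on $[0,1]$, we prove that the spread is monotone and submodular on every network and for every rule in the family. This follows from a local-to-global theorem that contains the theorem of Mossel and Roch and its recent higher-order version. The greedy algorithm therefore obtains a $1-1/e$ fraction of the optimal gain from seeding, up to an additive $\epsilon$. It runs in polynomial time for the largest equilibrium and the potential maximizer, and for the other rules under boundedness and H\"older conditions. For uniform thresholds, normalized weights and symmetric rules, the gain of every seed set is exactly half of its Linear Threshold spread.
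\end{abstract}

\maketitle

\section{Introduction}
A company that can give its product to $k$ members of a social network would like to choose those who bring in the most adopters. Kempe et al.~\cite{kkt} showed that in several spreading models the expected number of adopters is a submodular function of the seed set, so a greedy choice is within $1-1/e$ of the best. Mossel and Roch \cite{mr} proved this for all threshold cascades with monotone submodular local functions. Zhang and Zhang \cite{zz} derived the thresholds from a game. In their Coordination Game (CG) model, neighbors gain from using the same product, payoffs are random, and the spread is submodular when the threshold distribution function is concave.

In these results a node reacts only to those who have already adopted. The process therefore stops at the \emph{smallest} equilibrium of the game. But friends may move to a new messaging service because each expects the others to move, although none would move alone. Game theory has standard predictions for this situation, and they generally differ from the smallest equilibrium. Players who are slightly uncertain about one another's payoffs play the \emph{global game} selection \cite{cvd,fmp}. Players who keep revising their choices and make rare mistakes spend most of their time at the \emph{potential maximizer} \cite{blume}. Players with the most optimistic expectations play the \emph{largest} equilibrium. Can influential nodes still be found when the game is played in one of these ways?

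The usual arguments do not answer this question. They reveal the thresholds along the cascade, and use the fact that the thresholds of inactive nodes stay independent. This fails for the potential maximizer already on a single edge, whose two ends stay inactive when the \emph{sum} of their thresholds exceeds one. Nor can we simply reuse the seeds that are best for the cascade, since they may achieve a vanishing fraction of the optimal gain (Section~\ref{sec:ex}).

In this paper we answer the question for independent thresholds with continuous distribution functions that are concave on $[0,1]$. We first define a family of selection rules, in which a node may give weight to neighbors who adopt after it. The family contains the cascade and the three predictions above (Theorem~\ref{thm:rules}). Our main result is a local-to-global theorem for the whole family (Theorem~\ref{thm:main}). It implies that the spread is monotone and submodular on every network and under each of these rules (Theorem~\ref{thm:cg}). The proof changes variables from thresholds to adoption times, and obtains an exact formula for the marginal value of a seed as a sum over simple paths.

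As a consequence, the greedy algorithm obtains $1-1/e$ of the optimal gain, up to an additive $\epsilon$. It takes polynomial time for the extreme equilibria and the potential maximizer, and for the other rules under boundedness and H\"older conditions (Theorem~\ref{thm:greedy}). On directed networks a better ratio is NP-hard (Theorem~\ref{thm:hard}). Finally, we solve the model exactly for uniform thresholds and weights that sum to one at each node. Under every symmetric rule, including the potential maximizer, the spread on $n$ nodes is $(n+\sigma_{\rm LT})/2$, where $\sigma_{\rm LT}$ is the Linear Threshold (LT) spread (Theorem~\ref{thm:lt}).

\vspace{1mm}
\noindent\textbf{Related Work.}
The closest results are the local-to-global theorems for cascades. After \cite{mr}, Chen et al.~\cite{clssz} conjectured that alternation of differences up to any given order also passes from the local functions to the spread. W.~Chen \cite{chen26} recently proved this with signed triggering sets. Both theorems are the myopic case of Theorem~\ref{thm:main}, and we use neither of them.

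Contagion in coordination games goes back to Morris \cite{morris}. Frankel et al.~\cite{fmp} proved limit uniqueness in global games and related the selection to potentials. Basteck et al.~\cite{bdh} characterized the selection by attainable action profiles, an idea close to our feasible schedules. Leister et al.~\cite{lzz} studied global games and key players on networks, and Montanari and Saberi \cite{ms} studied the speed of noisy best response. Theorem~\ref{thm:rules} adapts known arguments from this literature. Irfan and Ortiz \cite{io} define influence through equilibria, with fixed thresholds and a different objective, and leave the role of submodularity open.

The potential maximizer is the ground state of a ferromagnetic Ising model whose random fields may have both signs. Bresler et al.~\cite{bkm} obtain submodularity for Ising models from the GHS inequality, which needs fields of one sign. Z.~Chen and Mossel \cite{cm} allow arbitrary fields, and give an algorithm for high temperature, bounded degree and a constant budget. We know of no earlier constant-factor guarantee for the gain from seeding under the potential maximizer or the global game selection on arbitrary networks. Trading the disorder for the solution of an equation, at the price of a Jacobian determinant, is a device familiar from Parisi and Sourlas \cite{ps}.

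\section{Model}
The network has a set $V$ of $n$ nodes. Each node uses either the old product $A$ or the new product $B$, and in the second case we say that it \emph{adopts}. Node $v$ gives weight $w_{vu}\ge 0$ to each $u\ne v$, where $\sum_u w_{vu}\le 1$. The weights need not be symmetric. When the other adopters form the set $Y$, node $v$ prefers $B$ if
\[
w_v(Y):=\sum_{u\in Y\setminus\{v\}}w_{vu}\ \ge\ \delta_v .
\]
In \cite{zz}, $v$ earns $p_{vA}$ or $p_{vB}$ from each neighbor who matches its choice. This gives $w_{vu}=1/\deg(v)$ for neighbors $u$, and $\delta_v=p_{vA}/(p_{vA}+p_{vB})$.

Throughout the paper, the thresholds $\delta_v$ are \emph{independent} and have \emph{continuous} distribution functions $F_v$ on $\R$. The company knows only the $F_v$. It chooses a seed set $S$, whose members adopt unconditionally. An \emph{equilibrium} is a set $Y\supseteq S$ such that each $v\notin S$ belongs to $Y$ exactly when $w_v(Y)\ge\delta_v$.

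\vspace{1mm}
\noindent\textbf{Selection Rules.}
A \emph{rule} assigns to each ordered pair $(v,u)$ a continuous distribution function $L_{vu}$ on $\R$. It describes the \emph{lag} between the adoption of $u$ and the moment when $v$ starts to count on it. A negative lag means anticipation.

A \emph{schedule} is a vector $t\in(\R\cup\{\infty\})^V$ of adoption times, and its \emph{support} is $\{v:t_v<\infty\}$. A node $v$ in the support expects the benefit
\[
b_v(t)=\sum_{u\ne v}w_{vu}L_{vu}(t_v-t_u),
\]
where $L_{vu}(-\infty)=0$. The schedule is \emph{feasible} if $b_v(t)\ge\delta_v$ for every $v\notin S$ in its support.

The coordinatewise minimum of two feasible schedules is feasible. Indeed, each node keeps its time from one of the two, and compared with that schedule the other nodes only move earlier. Hence there is a largest support of a feasible schedule. We call it the \emph{outcome} and write it as $X(S)$. It contains $S$.

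\vspace{1mm}
\noindent\textbf{Influence Maximization Problem.}
The \emph{spread} is $\sigma(S)=\E|X(S)|$. Given $1\le k\le n$, we want to maximize it subject to $|S|\le k$. Forward-looking players may adopt without any seeds, so $\sigma(\emptyset)$ can be large. We therefore measure algorithms by the more demanding \emph{gain} $\sigma(S)-\sigma(\emptyset)$.

Two classical predictions are special cases of the outcome.

\vspace{1mm}
\noindent\textbf{Global Game.}
The players know the thresholds. Product $B$ receives a common quality shock $\omega$, with a flat prior on $\R$. Node $v$ observes only $s_v=\omega+\nu\zeta_v$, where $\nu>0$ and the noises $\zeta_v$ are independent and atomless. Its advantage from choosing $B$ becomes $s_v+w_v(Y)-\delta_v$. The \emph{global game selection} is the limit of the set of adopters at $\omega=0$ as $\nu\to0$.

\vspace{1mm}
\noindent\textbf{Potential Maximizer.}
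Call the network \emph{undirected} if $w_{vu}=c_{vu}/d_v$ with $c_{vu}=c_{uv}$ and $d_v>0$. Let $c(Y)$ be the total weight $c_{uv}$ of the unordered pairs inside $Y$. The \emph{potential} is
\[
\Phi(Y)=c(Y)-\sum_{v\in Y}d_v\delta_v .
\]
Almost surely it has a unique maximizer among the sets $Y\supseteq S$. If the payoffs of \cite{zz} are scaled so that $p_{vA}+p_{vB}=1$, then $\Phi$ is an exact potential of their game. Its maximizer is then the stochastically stable state of log-linear learning \cite{blume}.

\begin{theorem}\label{thm:rules}
For every rule and seed set, the following hold almost surely. The outcome $X(S)$ is an equilibrium, and:

(1) If all $L_{vu}(0)=0$, it is the smallest equilibrium, that is, the result of the myopic cascade.

(2) If all $L_{vu}(0)=1$, it is the largest equilibrium.

(3) If $L_{vu}$ is the distribution function of $\zeta_v-\zeta_u$, it is the global game selection. In particular, that selection is well defined.

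(4) If the network is undirected and $L_{vu}(x)+L_{uv}(-x)=1$ for all $u,v,x$, it is the potential maximizer.
\end{theorem}

\noindent\textbf{Hardness.}
Anticipation does not remove the usual obstacles.

\begin{theorem}\label{thm:hard}
Fix a lag distribution, used for all pairs, and consider directed networks.

(1) For every $\epsilon>0$, it is NP-hard to approximate the optimal spread or gain within $1-1/e+\epsilon$. This holds even if all nodes share one $F$ that is concave and $n$-Lipschitz on $[0,1]$.

(2) If the lag is symmetric about $0$, computing $\sigma(S)$ is $\#$P-hard for uniform thresholds.
\end{theorem}

Both parts follow from known hardness results \cite{feige,zz}. Proofs not given in the text are in the appendices.

\section{Algorithms}
\noindent\textbf{Submodularity.}
We work with a more general process. Each node $v$ has an independent threshold $\theta_v\sim U[0,1]$ and a continuous nondecreasing \emph{local function}
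\[
f_v:[-\infty,\infty]^{V\setminus\{v\}}\to[0,1].
\]
Its arguments are the leads of the other nodes over $v$. For $t_v<\infty$ we write
\[
f_v[t]=f_v\big((t_v-t_u)_{u\ne v}\big).
\]
Put $f^S_v=1$ for $v\in S$ and $f^S_v=f_v$ otherwise. A schedule is now feasible if $f^S_v[t]\ge\theta_v$ throughout its support. As before there is a largest feasible support $X(S)$. For a set function $g$, let $\sigma_g(S)=\E\, g(X(S))$.

Following \cite{clssz}, call a function \emph{AD-$q$} if its differences alternate up to order $q$. This means that $(-1)^{|I|+1}\Delta_I\ge0$ for every mixed difference $\Delta_I$ obtained by increasing each coordinate in a set $I$ once, where $1\le|I|\le q$. Set functions are treated as functions on $\{0,1\}^V$. Thus AD-$1$ means monotone, and AD-$2$ means monotone and submodular.

\begin{theorem}[Local to global]\label{thm:main}
Let $q\ge1$. If $g$ and all local functions $f_v$ are AD-$q$, then $\sigma_g$ is AD-$q$. In particular, if they are monotone and submodular, so is $\sigma_g$.
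\end{theorem}

The idea is as follows. After a regularization, thresholds and adoption times determine each other, and the times have a density equal to a Jacobian determinant. The response to a new seed $u$ is given by an inverse Jacobian. Their product is a cofactor, which expands over the simple paths that end at $u$. Each path leaves behind a smaller determinant. This is again a probability density, namely that of the remaining times when the times on the path are frozen. So the marginal value of $u$ is a sum of expectations in smaller processes of the same kind, and we can use induction on $q$.

To recover cascades, take monotone set functions $\phi_v$ with values in $[0,1]$ and multilinear extensions $\hat\phi_v$. Let $L$ be the distribution function of $U[0,1]$ and put $f_v(x)=\hat\phi_v((L(x_u))_u)$. This is AD-$q$ whenever $\phi_v$ is. The rounds of the cascade form a feasible schedule. Conversely, in a feasible schedule every non-seed in the support has $\phi_v(\{u:t_u<t_v\})\ge\theta_v$. Hence $X(S)$ is the final set of the cascade, and we obtain the theorems of \cite{mr} and \cite{chen26}.

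To embed our game, put
\begin{equation}\label{eq:embed}
\theta_v=F_v(\delta_v),\qquad f_v(x)=F_v\Big(\sum_{u\ne v}w_{vu}L_{vu}(x_u)\Big).
\end{equation}
Since $F_v$ is continuous, $\theta_v$ is uniform, and almost surely $\delta_v$ is the least $b$ with $F_v(b)\ge\theta_v$. So the two notions of feasibility agree almost surely.

\begin{theorem}\label{thm:cg}
(1) If every $F_v$ is concave on $[0,1]$, then $\sigma$ is monotone and submodular for every network and every rule.

(2) Fix a lag distribution and a common $F$ with $F(0)=0$. If $\sigma$ is submodular on every directed network, then $F$ is concave on $[0,1]$.
\end{theorem}
\begin{proof}
(1) A second mixed difference of $f_v$ in \eqref{eq:embed} has the form
\[
F_v(s+a+b)-F_v(s+a)-F_v(s+b)+F_v(s)
\]
with $s,a,b\ge0$ and $s+a+b\le1$. It is nonpositive by concavity. Apply Theorem~\ref{thm:main} with $q=2$ and $g(Y)=|Y|$.

(2) Let one node give weight $1/d$ to each of $d$ leaves, and let all other weights be zero. The equilibrium is unique, so $\sigma(S)=|S|+F(|S|/d)$ for every set $S$ of leaves. Hence $F$ is concave on each grid $\{0,1/d,\dots,1\}$, and by continuity on $[0,1]$.
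\end{proof}

For the power laws $F(x)=x^\gamma$ with $0<\gamma\le1$, the derivatives of $F$ alternate in sign. The spread is then AD-$q$ for all $q$, under every rule.

\vspace{1mm}
\noindent\textbf{Greedy Algorithm.}
Algorithm~\ref{alg:greedy} is the greedy method of \cite{nwf,kkt} with sampled outcomes. We count arithmetic operations, draws of thresholds, and evaluations of $F_v$ and $L_{vu}$ as unit steps.

\begin{algorithm}[htb]
\caption{\texttt{Greedy}($k$, $R$)}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$
\WHILE{$|S|<k$}
\STATE for each $v\notin S$, average $|X(S\cup\{v\})|$ over $R$ fresh draws of the thresholds
\STATE add to $S$ a node with the largest average
\ENDWHILE
\STATE return $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Let every $F_v$ be concave on $[0,1]$, and assume one of the following.

(a) The rule is as in Theorem~\ref{thm:rules}(1), (2) or (4).

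(b) All lags are supported in $[-1,1]$, all $L_{vu}$ are $K$-Lipschitz, and $F_v(x)-F_v(0)\le Kx^\gamma$ on $[0,1]$, where $K\ge1$ and $\gamma>0$ is fixed.

Then \texttt{Greedy} can be implemented in time polynomial in $n$ and $1/\epsilon$ (and $K$ in case (b)) so that, with probability at least $1-1/n$,
\[
\sigma(S)-\sigma(\emptyset)\ \ge\ \Big(1-\frac1e\Big)\max_{|S^*|\le k}\big(\sigma(S^*)-\sigma(\emptyset)\big)-\epsilon .
\]
In particular, $S$ is a $(1-1/e-\epsilon)$-approximation for the spread.
\end{theorem}

Case (b) includes global games on directed networks whose noises lie in $[-1/2,1/2]$ and have density at most $K$. In this case the outcome is approximated by a procedure that keeps postponing dissatisfied nodes (Appendix~\ref{app:greedy}).

\vspace{1mm}
\noindent\textbf{Speeding Up the Uniform Case.}
For uniform thresholds, no equilibrium needs to be computed. Let each node $v$ independently choose a \emph{parent} $u$ with probability $w_{vu}$, and then draw a lag $\xi_v$ from $L_{vu}$. If the weights sum to one, the walk that follows parents from any node ends in a cycle.

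\begin{theorem}\label{thm:lt}
Suppose that $\delta_v\sim U[0,1]$ and $\sum_uw_{vu}=1$ for all $v$. For every rule, $X(S)$ is distributed as the set of nodes whose walk meets $S$ or ends in a cycle of total lag at most $0$. If every lag distribution is symmetric about $0$, then
\[
\sigma(S)=\frac{n+\sigma_{\rm LT}(S)}{2},
\]
where $\sigma_{\rm LT}$ is the spread of the LT model with the same weights.
\end{theorem}

The symmetric case includes the potential maximizer and every global game with identically distributed noises. Here any LT algorithm, such as \texttt{IMM} \cite{imm}, keeps both its running time and its multiplicative guarantee, which now applies to the gain.

\section{Examples}\label{sec:ex}
We illustrate the results with two computations for the potential maximizer. The graphs are unweighted and $d_v=\deg(v)$.

\vspace{1mm}
\noindent\textbf{Uniform Thresholds.}
Seed one node of a triangle, and call the others $u$ and $v$. Adding $u$ alone raises $\Phi$ by $1-2\delta_u$. Adding both raises it by $3-2\delta_u-2\delta_v$, which is more. So both adopt if $\delta_u+\delta_v<3/2$, an event of probability $7/8$, and otherwise neither does. Hence $\sigma=11/4$. As $\sigma_{\rm LT}=5/2$, this agrees with Theorem~\ref{thm:lt}.

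\vspace{1mm}
\noindent\textbf{Other Concave Thresholds.}
In general the best seeds depend on the rule. Let $\delta_v\sim U[0,3/4]$ and $k=1$. Take a clique on $N\ge3$ nodes together with a disjoint edge. In the cascade, a seed in the clique yields $7/3$ expected adopters after one round, while a seed on the edge yields $2$ in total. So the best myopic seed is in the clique.

Under the potential maximizer, a seed on the edge has gain $2\Pr[\delta_u+\delta_v>1]=4/9$. Now start from the whole clique and remove $z\ge1$ nodes with mean threshold $\bar\delta$. The potential falls by
\[
z(N-1)(m_z-\bar\delta),\qquad m_z=1-\frac{z-1}{2(N-1)}\ge\frac12 .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, except with probability $e^{-\Omega(N)}$, the $i$-th largest threshold in the clique is at most $\frac34(1-\frac{i-1}{N-1})+\frac1{10}$ for every $i$. Then always $\bar\delta\le\frac34m_z+\frac1{10}<m_z$, and the whole clique adopts without seeds. The gain of the best myopic seed is thus at most $Ne^{-\Omega(N)}$.

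\section{Conclusions}
Diminishing returns from seeding do not depend on myopia. With independent thresholds whose distribution functions are continuous and concave on $[0,1]$, they hold for every rule defined by lags. This includes the largest equilibrium, the global game selection and the potential maximizer, and it gives the greedy algorithm its usual ratio under the conditions of Theorem~\ref{thm:greedy}. Our results do not cover selection rules outside this family, log-linear learning at a fixed positive noise level, or games with more than two actions.

\appendix
\section{A Limit Lemma}\label{app:limit}
Consider the general process of Section~3 and fix $S$. The outcome is defined for every $\theta\in\R^V$. We write it as $X(S,\theta)$, and it shrinks as $\theta$ grows. It is measurable, because the set of $\theta$ for which a given support is feasible is a countable union of closed sets.

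Call $\theta$ \emph{regular} if $X(S,\theta+\eta\one)=X(S,\theta-\eta\one)$ for some $\eta>0$. By monotonicity, each line parallel to $\one$ contains at most $n$ irregular points. By Fubini's theorem, almost every $\theta$ is regular.

\begin{lemma}\label{lem:limit}
Let $\theta$ be regular and let $\tau^1,\tau^2,\ldots\in\R^V$. Suppose that along every subsequence converging to some $\ell\in[-\infty,\infty]^V$, and for every $v$:

(i) if $\ell_v<\infty$, then $\liminf f^S_v[\tau^j]\ge\theta_v$;

(ii) if $\ell_v>-\infty$, then $\limsup f^S_v[\tau^j]\le\theta_v$.

\noindent Then $\tau^j_v\to-\infty$ for $v\in X(S,\theta)$, and $\tau^j_v\to\infty$ for all other $v$.
\end{lemma}
\begin{proof}
Write $X=X(S,\theta)$ and take $\eta$ from the definition of regularity. By compactness it suffices to identify the limit $\ell$ of a convergent subsequence.

Let $Y=\{v:\ell_v<\infty\}$. For $v\in Y$ and $u\notin Y$ we have $\tau^j_v-\tau^j_u\to-\infty$. Each $f^S_v$ is uniformly continuous on its compact domain. So replacing the times outside $Y$ by $\infty$ changes $f^S_v[\tau^j]$ by $o(1)$ for $v\in Y$. By (i), the resulting schedule is feasible for $\theta-\eta\one$ when $j$ is large. Hence $Y\subseteq X$, that is, $\ell=\infty$ outside $X$.

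If $X\ne\emptyset$, take a schedule $t$ with support $X$ that is feasible for $\theta+\eta\one$. Along a further subsequence, the same $v\in X$ maximizes $\tau^j_v-t_v$ over $X$ for all $j$. Then $\tau^j_v-\tau^j_u\ge t_v-t_u$ for all $u\in V$, so
\[
f^S_v[\tau^j]\ge f^S_v[t]\ge\theta_v+\eta .
\]
By (ii), $\ell_v=-\infty$. By the choice of $v$, $\ell=-\infty$ on all of $X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rules}}
Almost surely no $\delta_v$ equals any of the numbers $w_v(Y)$, the two notions of feasibility agree, and the vector $\theta$ of \eqref{eq:embed} is regular. We assume all of this and write $X=X(S)$.

Take a feasible schedule $t$ with support $X$. Each $v\in X\setminus S$ has $w_v(X)\ge b_v(t)\ge\delta_v$. If some $v\notin X$ had $w_v(X)>\delta_v$, we could add it to the schedule at a sufficiently late time, contradicting maximality. So $X$ is an equilibrium.

(1) Here each $v\in X\setminus S$ has $w_v(\{u:t_u<t_v\})\ge b_v(t)\ge\delta_v$. By induction in the order of the times, every equilibrium contains $X$.

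(2) Giving time $0$ to all members of an equilibrium, and time $\infty$ to the other nodes, is feasible. So $X$ contains every equilibrium.

\vspace{1mm}
For (3) and (4), we first consider an arbitrary rule and $\nu>0$. For $t\in\R^{V\setminus S}$ and $v\notin S$, let $R_v(t)$ be the unique solution $s$ of
\begin{equation}\label{eq:cutoff}
\nu s+w_v(S)+\sum_{u\notin S\cup\{v\}}w_{vu}L_{vu}(s-t_u)=\delta_v .
\end{equation}
The map $R$ is continuous and nondecreasing, with values in the box $\prod_v[(\delta_v-1)/\nu,\delta_v/\nu]$. Its iterates from the bottom and top corners converge to a least fixed point $t^-$ and a greatest fixed point $t^+$.

These fixed points coincide. Otherwise, choose $v$ maximizing $t^+_v-t^-_v>0$. Then $t^+_v-t^+_u\ge t^-_v-t^-_u$ for all $u$, so the left side of \eqref{eq:cutoff} is strictly larger at $t^+$ than at $t^-$, a contradiction.

Call the fixed point $\tau^\nu$, and set $\tau^\nu_u=-\nu^{-2}$ for $u\in S$. As $\nu\to0$, the lead of every seed over every non-seed tends to $\infty$. Hence
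\begin{equation}\label{eq:approx}
b_v(\tau^\nu)=\delta_v-\nu\tau^\nu_v+o(1)\qquad(v\notin S).
\end{equation}
Since $F_v$ is continuous and nondecreasing, \eqref{eq:approx} gives (i) and (ii) of Lemma~\ref{lem:limit} for non-seeds, along any sequence $\nu\to0$. For seeds both conditions are trivial. Therefore
\begin{equation}\label{eq:diverge}
\tau^\nu_v\to-\infty\ \ (v\in X),\qquad \tau^\nu_v\to\infty\ \ (v\notin X).
\end{equation}

(3) Suppose each non-seed $u$ adopts when its signal exceeds $\nu t_u$. Under the flat prior, a node $v$ with signal $\nu s$ assigns to the adoption of $u$ the probability
\[
\Pr[s-\zeta_v+\zeta_u>t_u]=L_{vu}(s-t_u).
\]
So its best response is the cutoff $\nu R_v(t)$. Adoption is dominant for signals above $\delta_v$ and dominated for signals below $\delta_v-1$, and its advantage grows when the others adopt more. By induction, every strategy that survives iterated deletion of strictly dominated strategies lies between the cutoff strategies given by the two sequences of iterates of $R$. Thus play is unique apart from ties, and has cutoffs $\nu\tau^\nu$. At $\omega=0$, a non-seed $v$ adopts if $\zeta_v>\tau^\nu_v$ and does not if $\zeta_v<\tau^\nu_v$. By \eqref{eq:diverge}, the set of adopters converges to $X$.

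(4) Let $Y^*$ be the potential maximizer, and let $c(Z,Y)$ be the total weight between disjoint sets. The condition on the lags gives, for any finite times on a set $Z$,
\begin{equation}\label{eq:pair}
\sum_{v\in Z}\ \sum_{u\in Z\setminus\{v\}}c_{vu}L_{vu}(t_v-t_u)=c(Z).
\end{equation}
First take $Z=X\setminus Y^*$, which contains no seeds, and a feasible schedule $t$ with support $X$. By \eqref{eq:pair},
\[
\sum_{v\in Z}d_v\delta_v\le\sum_{v\in Z}d_vb_v(t)\le c(Z)+c(Z,Y^*).
\]
So $\Phi(Y^*\cup Z)\ge\Phi(Y^*)$, and uniqueness gives $X\subseteq Y^*$. Next take $Z=Y^*\setminus X$. By \eqref{eq:approx}, \eqref{eq:diverge} and \eqref{eq:pair},
\[
\sum_{v\in Z}d_v\delta_v\ge\limsup_{\nu\to0}\sum_{v\in Z}d_vb_v(\tau^\nu)\ge c(Z)+c(Z,X).
\]
So $\Phi(X)\ge\Phi(Y^*)$, and $X=Y^*$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent\textbf{Smoothing.}
Convolve each $f_v$ with a smooth probability density supported near the origin, using the convention $\pm\infty+z=\pm\infty$. The result $\tilde f_v$ is a local function. It is smooth at finite arguments, each of its derivatives is bounded, and it is AD-$q$ if $f_v$ is. As the support of the density shrinks, $\tilde f_v\to f_v$ uniformly. When all $|\tilde f_v-f_v|\le\eta$, the new outcome $\tilde X$ satisfies
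\[
X(S,\theta+\eta\one)\subseteq\tilde X(S,\theta)\subseteq X(S,\theta-\eta\one).
\]
So $\tilde X\to X$ at every regular $\theta$, and $\tilde\sigma_g\to\sigma_g$. Since AD-$q$ is preserved by limits, we may assume that the $f_v$ are smooth with bounded derivatives.

Write $\partial_I$ for the mixed derivative taken once in each coordinate of $I$. The hypothesis now reads
\begin{equation}\label{eq:ad}
(-1)^{|I|+1}\partial_If_v\ge0\qquad(1\le|I|\le q).
\end{equation}

\noindent\textbf{From Thresholds to Times.}
Fix $T>0$. Let $\lambda(s)=1/(1+e^{-s})$ and $\beta(s)=\lambda(s+T)-\lambda(s-T)>0$. For $t\in\R^V$ define
\[
\Theta^S_v(t)=\lambda(t_v-T)+\beta(t_v)f^S_v[t].
\]
Let $J^S(t)$ be the Jacobian matrix of $\Theta^S$. For $r\ne v$, its $(v,r)$ entry is $0$ if $v\in S$, and otherwise it is $-a_{vr}(t)$, where
\[
a_{vr}(t)=\beta(t_v)\,(\partial_rf_v)[t]\ \ge0 .
\]
The value $f^S_v[t]$ does not change when all times are shifted equally. So row $v$ of $J^S$ sums to
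\[
\lambda'(t_v-T)\big(1-f^S_v[t]\big)+\lambda'(t_v+T)f^S_v[t]\ >0 .
\]
Thus every principal submatrix $J^S_U$ is strictly diagonally dominant with positive diagonal, and $\det J^S_U>0$.

Let $U\subseteq V$, and freeze the times outside $U$ at $y\in\R^{V\setminus U}$. The map $t_U\mapsto(\Theta^S_v(t))_{v\in U}$ from $\R^U$ to $(0,1)^U$ is a local diffeomorphism. It is proper, because
\[
\lambda(t_v-T)\le\Theta^S_v(t)\le\lambda(t_v+T).
\]
It is therefore a covering map of a simply connected space by a connected one, hence a diffeomorphism.

So there is a unique $\tau\in\R^V$ that equals $y$ outside $U$ and satisfies $\Theta^S_v(\tau)=\theta_v$ for $v\in U$. Since $\theta$ is uniform, every bounded continuous $H:\R^V\to\R$ satisfies
\begin{equation}\label{eq:density}
\Gamma(H,U,y;S):=\E H(\tau)=\int_{\R^U}H(t)\det J^S_U(t)\,dt_U .
\end{equation}
For $U=\emptyset$ this is just $H(y)$. Note that $\Gamma$ depends on $S$ only through $S\cap U$.

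\vspace{1mm}
\noindent\textbf{The Path Formula.}
Call $H$ \emph{$(j,U)$-positive} if it is smooth, it and each of its derivatives are bounded, and $\partial_IH\ge0$ for all $I\subseteq U$ with $0\le|I|\le j$. In particular, $H\ge0$.

A \emph{path to $u$ in $U$} is a sequence $\pi=(v_0,\dots,v_m)$ of distinct nodes of $U$ with $m\ge0$ and $v_m=u$. We also write $\pi$ for its set of nodes. Put
\[
\rho_u(t)=\beta(t_u)\big(1-f_u[t]\big),\qquad
H_\pi=\partial_{v_0}H\cdot\rho_u\cdot\prod_{i<m}a_{v_iv_{i+1}} .
\]
These functions do not depend on the seed set.

\begin{lemma}\label{lem:path}
If $H$ is $(1,U)$-positive and $u\in U\setminus S$, then
\begin{multline*}
\Gamma(H,U,y;S)-\Gamma(H,U,y;S\cup\{u\})\\
=\sum_{\pi:\ \pi\cap S=\emptyset}\ \int_{\R^\pi}\Gamma\big(H_\pi,U\setminus\pi,(y,s);S\big)\,ds ,
\end{multline*}
where $\pi$ ranges over the paths to $u$ in $U$. Every term is nonnegative and finite.
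\end{lemma}
\begin{proof}
For any matrix $M$ indexed by $U$,
\begin{equation}\label{eq:adj}
\operatorname{adj}(M)_{ru}=\sum_{\pi:\ v_0=r}\ \prod_{i<m}(-M_{v_iv_{i+1}})\cdot\det M_{U\setminus\pi},
\end{equation}
where the empty determinant is $1$. Indeed, the left side is the coefficient of $M_{ur}$ in $\det M$. A permutation that sends $u$ to $r$ consists of a cycle $(v_0,\dots,v_m)$, of sign $(-1)^m$, and a permutation of $U\setminus\pi$.

For $x\in[0,1]$, replace $f_u$ by the local function $x+(1-x)f_u$. Let $\tau^x$ be the corresponding solution, and $M^x$ the Jacobian restricted to $U$. Then $x=0$ corresponds to $S$, and $x=1$ to $S\cup\{u\}$. Only the equation of $u$ depends on $x$, and its derivative in $x$ is $\rho_u$. The implicit function theorem gives
\[
H(\tau^0)-H(\tau^1)=\int_0^1\sum_{r\in U}\Big(\partial_rH\cdot\big((M^x)^{-1}\big)_{ru}\cdot\rho_u\Big)(\tau^x)\,dx .
\]
By \eqref{eq:adj} the integrand is nonnegative, so we may exchange integrals freely. The vector $\tau^x_U$ has density $\det M^x$. Taking expectations, we obtain
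\[
\int_0^1\int_{\R^U}\sum_{r\in U}\partial_rH\cdot\operatorname{adj}(M^x)_{ru}\cdot\rho_u\ dt_U\,dx .
\]
Now insert \eqref{eq:adj}. Row $u$ does not occur in it, so the dependence on $x$ disappears. A path through a seed contributes zero, since the row of a seed vanishes off the diagonal. What remains is
\[
\sum_{\pi:\ \pi\cap S=\emptyset}\ \int_{\R^U}H_\pi(t)\det J^S_{U\setminus\pi}(t)\,dt_U .
\]
Fix $t_\pi=s$, integrate over $t_{U\setminus\pi}$, and apply \eqref{eq:density} to $U\setminus\pi$. This gives the formula. The terms are finite because they are nonnegative and $H$ is bounded.
\end{proof}

\begin{lemma}\label{lem:ind}
Assume \eqref{eq:ad} and let $0\le j\le q$. If $H$ is $(j,U)$-positive, then for all $y$ and all disjoint $S,I\subseteq V$ with $|I|\le j$,
\begin{equation}\label{eq:alt}
\sum_{C\subseteq I}(-1)^{|C|}\,\Gamma(H,U,y;S\cup C)\ \ge\ 0 .
\end{equation}
\end{lemma}
\begin{proof}
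We use induction on $j$, for all $H$, $U$ and $y$ at once. If $I=\emptyset$, the claim follows from $H\ge0$. This covers $j=0$. Otherwise pick $u\in I$. If $u\notin U$, the sum is zero. So let $u\in U$, and let $\pi$ be a path to $u$ in $U$.

We claim that $H_\pi$ is $(j-1,U\setminus\pi)$-positive. Let $D\subseteq U\setminus\pi$ with $|D|\le j-1$. Then $\partial_D\partial_{v_0}H\ge0$, because $v_0\notin D$. For consecutive nodes $v,r$ of $\pi$, \eqref{eq:ad} gives
\[
\partial_Da_{vr}=\beta(t_v)\,(-1)^{|D|}\,(\partial_{D\cup\{r\}}f_v)[t]\ \ge0 .
\]
Also $\rho_u\ge0$, and for $D\ne\emptyset$,
\[
\partial_D\rho_u=\beta(t_u)\,(-1)^{|D|+1}\,(\partial_Df_u)[t]\ \ge0 .
\]
The product rule proves the claim.

In \eqref{eq:alt}, pair each $C\not\ni u$ with $C\cup\{u\}$ and apply Lemma~\ref{lem:path} to the seed set $S\cup C$. A path contributes only if it avoids both $S$ and $C$. So the sum equals
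\[
\sum_{\pi:\ \pi\cap S=\emptyset}\int_{\R^\pi}\sum_{C\subseteq I\setminus\pi}(-1)^{|C|}\,\Gamma\big(H_\pi,U\setminus\pi,(y,s);S\cup C\big)\,ds .
\]
Since $u\in\pi$, we have $|I\setminus\pi|\le j-1$. Each integrand is nonnegative by the induction hypothesis.
\end{proof}

\noindent\textbf{Removing the Regularization.}
Take $U=V$ and a regular $\theta\in(0,1)^V$, and write $\tau^T$ for the solution. Its equations read
\[
\theta_v=\lambda(\tau^T_v-T)\big(1-f^S_v[\tau^T]\big)+\lambda(\tau^T_v+T)f^S_v[\tau^T].
\]
Let $T\to\infty$ along a sequence. If $\tau^T_v$ stays bounded above, then $\lambda(\tau^T_v-T)\to0$, so $\theta_v\le f^S_v[\tau^T]+o(1)$. If it stays bounded below, then $\lambda(\tau^T_v+T)\to1$, so $\theta_v\ge f^S_v[\tau^T]-o(1)$. Thus Lemma~\ref{lem:limit} applies, and $\lambda(-\tau^T_v)$ tends to the indicator of $v\in X(S)$.

Let $\hat g$ be the multilinear extension of $g$, and put
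\[
H(t)=g(V)-\hat g\big((\lambda(-t_v))_{v\in V}\big).
\]
By bounded convergence and \eqref{eq:density}, for every set function $g$,
\begin{equation}\label{eq:final}
g(V)-\sigma_g(S)=\lim_{T\to\infty}\int_{\R^V}H(t)\det J^S(t)\,dt .
\end{equation}
Now let $g$ be AD-$q$. Then $H\ge0$ because $g$ is monotone. For $1\le|I|\le q$,
\[
\partial_IH=(-1)^{|I|+1}\,\partial_I\hat g\cdot\prod_{v\in I}\lambda'(-t_v)\ \ge0,
\]
because $\partial_I\hat g$ is an average of differences $\Delta_Ig$. So $H$ is $(q,V)$-positive. Lemma~\ref{lem:ind} and \eqref{eq:final} give $(-1)^{|I|+1}\Delta_I\sigma_g(S)\ge0$ whenever $1\le|I|\le q$ and $I\cap S=\emptyset$. \qed

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}
In case (a) the outcome can be computed exactly. We obtain the smallest equilibrium by running the cascade. We obtain the largest by starting from $V$ and repeatedly removing non-seeds who prefer $A$. Maximizing $\Phi$ over $Y\supseteq S$ is a minimum cut problem, since all $c_{uv}\ge0$ \cite{pr}.

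In case (b), let $\eta=\epsilon/(4kn^2)$, and let $N$ be the least positive integer with $K(K/N)^\gamma\le\eta$. We use Algorithm~\ref{alg:post}, which is similar to value iteration for energy games \cite{brim}. It makes at most $n(nN+1)$ updates.

\begin{algorithm}[htb]
\caption{\texttt{Postpone}($S$, $\theta$, $N$)}\label{alg:post}
\begin{algorithmic}[1]
\STATE $t_v\leftarrow0$ for all $v\in V$
\WHILE{some $v$ has $t_v<\infty$ and $f^S_v[t]<\theta_v$}
\STATE $t_v\leftarrow t_v+1/N$
\STATE if $t_v>n$, set $t_v\leftarrow\infty$
\ENDWHILE
\STATE return $Y=\{v:t_v<\infty\}$
\end{algorithmic}
\end{algorithm}

We claim that
\[
X(S,\theta+\eta\one)\subseteq Y\subseteq X(S,\theta).
\]
The second inclusion holds because the final schedule is feasible. For the first, take a schedule that is feasible for $\theta+\eta\one$ and has the largest support. Shrink to $1$ every gap larger than $1$ between consecutive finite times. This changes no value $L_{vu}(t_v-t_u)$, as the lags lie in $[-1,1]$. Translate the finite times into $[0,n-1]$, and round them up to multiples of $1/N$. Call the result $t^*$.

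Rounding changes each $b_v$ by at most $K/N$. By concavity of $F_v$, it changes each $f^S_v$ by at most $K(K/N)^\gamma\le\eta$. So $t^*$ is feasible for $\theta$. The algorithm maintains $t\le t^*$. Indeed, if $t\le t^*$ and $t_v=t^*_v<\infty$, then $f^S_v[t]\ge f^S_v[t^*]\ge\theta_v$, and $v$ is not postponed. This proves the claim.

The laws of $\theta$ and $\theta+\eta\one$ are within total variation distance $n\eta$. Hence $\E|Y|$ is within $n^2\eta=\epsilon/(4k)$ of $\sigma(S)$.

In both cases, take $R=O(n^2k^2\epsilon^{-2}\log n)$. By Hoeffding's inequality, with probability at least $1-1/n$, every average in Algorithm~\ref{alg:greedy} is within $\epsilon/(2k)$ of the true spread. Let $S^*$ be optimal. By Theorem~\ref{thm:cg}, each step then increases $\sigma$ by at least
\[
\frac{\sigma(S^*)-\sigma(S)}{k}-\frac{\epsilon}{k}.
\]
After $k$ steps,
\[
\sigma(S^*)-\sigma(S)\le(1-1/k)^k\big(\sigma(S^*)-\sigma(\emptyset)\big)+\epsilon .
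\]
This is the bound on the gain. The bound on the spread follows because $\sigma(S^*)\ge1$. \qed

\section{Proof of Theorem~\ref{thm:lt}}
Row $v$ of $J^S$ is an affine function of $f_v$, and no other row depends on $f_v$. So $\det J^S$ is affine in each $f_v$ separately. Equation \eqref{eq:final} holds for every set function $g$, and smoothing is linear. Hence the law of $X(S)$ is affine in each $f_v$, for arbitrary local functions.

Here $f_v(x)=\sum_uw_{vu}L_{vu}(x_u)$ is a convex combination of local functions. We may therefore first choose the parents $p(v)$, and then use the local functions $L_{v,p(v)}(x_{p(v)})$. Let $\xi_v$ be the least $x$ with $L_{v,p(v)}(x)\ge\theta_v$. Given the parents, the $\xi_v$ are independent with the required laws. Feasibility becomes
\[
t_v\ge t_{p(v)}+\xi_v\qquad\text{for every non-seed $v$ in the support.}
\]
If the walk from $r$ meets $S$, these constraints can be solved backward from the first seed on it. Otherwise, a support that contains $r$ must contain the whole walk. The constraints along the walk can then be solved exactly when its cycle has total lag at most $0$. This proves the first statement.

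Now let the lags be symmetric. Given the parents, the total lag of a cycle is symmetric and atomless, so it is at most $0$ with probability $1/2$. Hence
\[
\Pr[r\in X(S)]=\frac12+\frac12\Pr[\text{the walk from $r$ meets $S$}].
\]
The last probability is the LT activation probability of $r$ \cite{kkt}, as also follows from the first statement with positive lags. Summing over $r$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard}}
(1) Feige \cite{feige} proved the following for every $\epsilon>0$. Given $d$ sets whose union has $m$ elements, and an integer $k$, it is NP-hard to distinguish the case where some $k$ sets cover all elements from the case where any $k$ sets cover at most $(1-1/e+\epsilon)m$.

Create one node for each set, with no in-neighbors. Create $M=\lceil k/\epsilon\rceil$ nodes for each element. Each of them divides weight $1$ equally among the sets that contain the element. Let all thresholds be uniform on $[0,1/d]$, so that $F(x)=\min(dx,1)$ on $[0,1]$.

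Almost surely the only equilibrium consists of the seeds and the copies of the elements covered by seeded sets. By Theorem~\ref{thm:rules} it is the outcome under every rule, and $\sigma(\emptyset)=0$. The optimum is at least $Mm$ in the first case. In the second it is at most
\[
(1-1/e+\epsilon)Mm+k\le(1-1/e+2\epsilon)Mm .
\]
As $\epsilon$ is arbitrary, the claim follows.

(2) Computing $\sigma_{\rm LT}(S)$ is $\#$P-hard on directed graphs in which each node divides weight $1$ equally among its in-neighbors \cite[Appendix~A]{zz}. Give each node without in-neighbors a new private partner, joined to it in both directions. This increases $\sigma_{\rm LT}(S)$ by the number of seeds that received a partner. The weights now sum to one at every node, so Theorem~\ref{thm:lt} recovers $\sigma_{\rm LT}(S)$ from $\sigma(S)$. \qed

\end{document}
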